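# ON THE ONSET OF SWITCHING IN OPTIMAL CONTROL OF SEMILINEAR ELLIPTIC EQUATIONS WITH NONLINEAR NEUMANN BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\int_\Omega(Ay^2+Byu+Cu^2)\,dx$, with $B,C<0$, over the controls $a\le u\le b$ of a semilinear elliptic Neumann problem, where $a+b>0$. The constant control $b$ is optimal for very negative $C$, and we ask how it ceases to be so. Suppose that it stops satisfying the maximum principle at some $C_0<0$, and that its switching function has a unique minimum point, which is interior and nondegenerate. Then the cheapest small deviations from $b$ are asymptotically ellipsoidal. In the plane, optimal relaxed controls leave $b$ by a jump before $C$ reaches $C_0$. In dimension $n\ge3$ we find a sharp threshold for $|B|(b-a)$. Above it there is again a jump, and below it a locally optimal control grows continuously out of $b$. The key step is to prove, for every $n\ge2$, that an ellipsoid is the unique minimizer, at fixed volume, of the attractive Newtonian energy plus any positive definite quadratic potential.

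*2020 Mathematics Subject Classification.* Primary: 49K20; Secondary: 31B15, 35J66, 49Q10.

*Key words and phrases.* Optimal control, semilinear elliptic equation, bang-bang control, Newtonian energy, ellipsoid.

## 1. Introduction

When the cost is concave in the control, an optimal control need not exist. Lou [13] and Luan [14] studied this question for elliptic equations by means of relaxed controls. In [15], Luan treated a nonlinear Neumann condition and the cost $\int_\Omega(Ay^2+Byu+Cu^2)\,dx$ with $C<0$. The existence conditions found there do not involve the size of $C$. They therefore produce a whole family of bang-bang optimal controls, which are constant when $C$ is very negative. It is natural to ask how the second control value first appears in such a family. Does it appear at a point, or at once on a set of positive measure? In the first case, what shape does it take?

Local optimality of bang-bang controls is usually decided by second-order conditions; see [2], [4], [10]. In those works the second variation is controlled by the $L^2$ norm of the linearized state or by the $L^1$ norm of the direction. For $B<0$ the mixed term contributes a negative Newtonian self-energy, which has neither property. Moreover, at the critical parameter the switching function touches its threshold without crossing it. Such points are also set aside in the regularity theory of [9] for unstable free boundaries in optimal control.

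Near such a point our problem reduces to that of a self-gravitating incompressible liquid in an anisotropic quadratic potential. Ellipsoidal equilibria of this kind are classical; see [3], and [17] for the planar case. If the potential is isotropic, the Riesz rearrangement inequality [12] shows that the ball is the minimizer. Ellipsoids are also known to minimize various *repulsive* Coulomb energies [6], [16], where convexity is available. The attractive energy is concave, and we know of no published proof that the anisotropic equilibria are global minimizers.

This paper has three main results. (i) We prove this global minimality in every dimension $n\ge2$. It follows from a sharp inequality which contains the Riesz inequality for the Newtonian energy and has a version for each ellipsoid. (ii) At a unique, nondegenerate, interior touching point, we decide whether the constant control is locally optimal, except in one borderline case. (iii) In the locally optimal case we determine the uniqueness, size and shape of the nearby minimizer that replaces it.

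To prove the inequality, we spread out a given density by partial balayage [11] and compare it with confocal ellipsoids. The idea of reducing a Coulomb inequality to a local one along a flow is due to Carlen, Carrillo and Loss [1], who used fast diffusion. Our local estimate uses the mass transport method for Sobolev inequalities; see [5]. The additional observation is that one scalar quantity governs both the energy and all the second moments along the flow.

Section 2 contains the statements. The inequality is proved in Section 3, and the results on the control problem in Section 4. An elliptic estimate is deferred to the Appendix.

## 2. Statement of the problem and the main results

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth boundary $\Gamma$, and let $\mathcal U$ be the set of measurable functions $u:\Omega\to[a,b]$. The state $y=y_u$ solves

$$-\Delta y=f(y)+u\ \text{ in }\Omega,\qquad \partial_\nu y=g(y)\ \text{ on }\Gamma. \tag{1}$$

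We regard $C<0$ as a parameter in the following problem.

**(P)** Minimize $J_C(u)=\int_\Omega(Ay_u^2+By_uu+Cu^2)\,dx$ over $\mathcal U$.

Throughout we assume:

**(S)** $f,g\in C^2(\mathbb R)$, $f'\le-r_1<0$ and $g'\le0$. Moreover $a<b$, $a+b>0$, $A\in\mathbb R$ and $B<0$.

The adjoint state $\psi=\psi_u$ solves

$$-\Delta\psi=f'(y_u)\psi-2Ay_u-Bu\ \text{ in }\Omega,\qquad\partial_\nu\psi=g'(y_u)\psi\ \text{ on }\Gamma, \tag{2}$$

and $\varphi_u=\psi_u-By_u$ is the switching function. Since $C<0$, an optimal relaxed control is supported in $\{a,b\}$. We identify it with its barycenter, which minimizes

$$\tilde J_C(u)=\int_\Omega\big(Ay_u^2+By_uu+C(a+b)u-Cab\big)dx=J_C(u)-|C|\int_\Omega(u-a)(b-u)\,dx .$$

The following facts are standard ([15, Section 3], [18, Chapter 4]). The functions $y_u,\psi_u$ are bounded in $H^1(\Omega)\cap C(\bar\Omega)$ uniformly in $u$. The functional $\tilde J_C$ is weakly* continuous on $\mathcal U$, and

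$$\tilde J_C'(u)v=\int_\Omega\big(C(a+b)-\varphi_u\big)v\,dx. \tag{3}$$

Finally $\inf J_C=\min\tilde J_C$, so the solutions of (P) are exactly the bang-bang minimizers of $\tilde J_C$.

By (3), the constant control $b$ satisfies the maximum principle if and only if

$$C\le C_0:=\frac1{a+b}\min_{\bar\Omega}\varphi_b .$$

We consider the case $C_0<0$. Lemma 4.1 shows that $b$ is optimal exactly for $C\le C_*$, where $-\infty<C_*\le C_0$. It also shows that the $L^1$ distance from $b$ to the optimal relaxed controls has a limit as $C\downarrow C_*$. We call the onset of switching *continuous* if this limit is zero, and *abrupt* otherwise.

Let $\Phi$ be the fundamental solution of $-\Delta$, with $\Phi=-\frac1{2\pi}\log|x|$ if $n=2$. Let $\mathcal M$ be the set of compactly supported measurable functions $\mu:\mathbb R^n\to[0,1]$. We identify sets with their indicator functions and put

$$D(\mu)=\iint\Phi(x-x')\mu(x)\mu(x')\,dx\,dx'.$$

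For $\alpha\in(0,\infty)^n$ define

$$E_\alpha=\Big\{\sum_i\frac{x_i^2}{\alpha_i}<1\Big\},\qquad\rho_\alpha(s)=\prod_i\Big(1+\frac s{\alpha_i}\Big)^{-1/2},\qquad N_i=\frac12\int_0^\infty\frac{\rho_\alpha(s)}{\alpha_i+s}\,ds .$$

By interior regularity, $\varphi_b\in C^2(\Omega)$. If $\varphi_b$ attains its minimum at $x_0\in\Omega$, we choose axes in which $H=\nabla^2\varphi_b(x_0)=\operatorname{diag}(h_1,\dots,h_n)$, and set

$$\beta=|B|(b-a),\qquad\mathcal F(\mu)=\frac12\int x\cdot Hx\,\mu\,dx-\beta D(\mu).$$

For $n\ge3$ we also set

$$\Lambda(H)=\inf_{\alpha\in(0,\infty)^n}\frac{\sum_ih_i\alpha_i}{2\int_0^\infty\rho_\alpha(s)\,ds}. \tag{4}$$

Some of the results require the following hypothesis.

**(N)** $\varphi_b$ has exactly one minimum point $x_0$ in $\bar\Omega$, this point lies in $\Omega$, and $H$ is positive definite.

**Theorem 2.1.** *Assume (S), (N) and $C_0<0$. There is exactly one ellipsoid $E=E_\alpha$ of volume one such that*

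$$(h_i+2\beta N_i)\,\alpha_i=\kappa,\qquad i=1,\dots,n, \tag{5}$$

*for some $\kappa$. For all small $m>0$ and all $C<0$, the cost $J_C$ attains its minimum on $\{u\in\mathcal U:\|b-u\|_{L^1}=(b-a)m\}$. Every minimizer equals $a$ on a set $\omega$ and $b$ elsewhere. Up to a null set, $m^{-1/n}(\omega-x_0)$ is star-shaped, and its radial function converges in $C^1(S^{n-1})$ to that of $E$ as $m\to0$.*

**Theorem 2.2.** *Assume (S) and $C_0<0$. Local optimality is understood in $L^1(\Omega)$.*

*(i) Suppose that $\varphi_b$ attains its minimum at some $x_0\in\Omega$, and that either $n=2$, or $n\ge3$ and $\beta>\Lambda(H)$. Then $b$ is not a local minimizer of $J_{C_0}$. Moreover $C_*<C_0$, and the onset is abrupt.*

*(ii) Suppose that (N) holds, $n\ge3$ and $\beta<\Lambda(H)$. Then there is $c>0$ such that, for all $u\in\mathcal U$ near $b$,*
$$J_{C_0}(u)-J_{C_0}(b)\ge c\,\|u-b\|_{L^1}^{1+2/n}.$$

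*(iii) Suppose that $\varphi_b(x)-\min\varphi_b\ge c\,(\operatorname{dist}(x,\Gamma)+|x-x_0|^2)$ in $\Omega$ for some $x_0\in\Gamma$ and $c>0$. Then $b$ is a strict local minimizer of $J_{C_0}$, whatever the values of $n$ and $\beta$.*

**Theorem 2.3.** *Under the assumptions of Theorem 2.2 (ii), the number $e=\mathcal F(E)$ is positive, and there is $m_0>0$ with the following property. For $C>C_0$ close to $C_0$, the cost $J_C$ has exactly one minimizer $u_C$ in $\{u\in\mathcal U:\|b-u\|_{L^1}\le(b-a)m_0\}$. It has the form described in Theorem 2.1, with a set $\omega_C$, and as $C\downarrow C_0$,*

$$|\omega_C|\sim\Big(\frac{n(a+b)(C-C_0)}{(n+2)\,e}\Big)^{n/2},\qquad J_C(u_C)-J_C(b)\sim-\frac{2(b^2-a^2)}{n+2}(C-C_0)|\omega_C|. \tag{6}$$

*If the onset is continuous, then $u_C$ is the unique solution of (P) for $C>C_0$ close to $C_0$.*

These results rest on the following inequality.

**Theorem 2.4.** *Let $n\ge2$, and let $E=E_\alpha$ be any ellipsoid, with $\alpha_1=\max_i\alpha_i$. Every $\mu\in\mathcal M$ with $\int\mu=|E|$ satisfies*

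$$D(\mu)-D(E)\le\sum_{i=2}^n\frac{\alpha_1N_1-\alpha_iN_i}{\alpha_i}\int x_i^2\,(\mu-1_E)\,dx. \tag{7}$$

**Remark 1.** The coefficients in (7) are nonnegative. Thus $E$ has the largest Newtonian energy among all bodies of its volume whose second moments across its longest axis do not exceed its own. For a ball all coefficients vanish, and (7) is the Riesz inequality. Equality holds for $E$ and its translates along the longest axis.

**Remark 2.** The case $a+b<0$, with the constant control $a$, follows by changing the signs of $y$ and $u$. We do not decide the borderline case $\beta=\Lambda(H)$ in general. Also, $\beta<\Lambda(H)$ is a local condition, and we do not claim that it always excludes a distant competitor. In the following example both points can be settled.

**Corollary 1.** *Let $n\ge3$, $\Omega=\{|x|<R\}$ with $R\ge n-2$, $f(y)=1-y$, $g(y)=2-y$ and $[a,b]=[0,1]$. Let $q_0=q(0)$, where $-\Delta q+q=1$ in $\Omega$ and $\partial_\nu q+q=0$ on $\Gamma$. Suppose that $B<0$ and $(4A+B)q_0>2|B|$. Then $C_0<0$, (N) holds, and the onset is continuous if and only if*
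$$4|B|\le(n-2)(4A+B)(1-q_0).$$
*For large $R$ both alternatives occur.*

## 3. A sharp inequality for the Newtonian energy

We first recall the known facts that will be used. For $E=E_\alpha$ and $v_E=\Phi*1_E$ one has

$$v_E(x)=v_0-\frac12\sum_iN_ix_i^2\quad\text{on }\bar E, \tag{8}$$

where $v_0=\frac14\int_0^\infty\rho_\alpha$ if $n\ge3$. Moreover,

$$D(E)=\frac{|E|}{n+2}\int_0^\infty\rho_\alpha\,ds\quad(n\ge3),\qquad D(E)=\frac{|E|^2}{2\pi}\Big(\frac14-\log\frac{\sqrt{\alpha_1}+\sqrt{\alpha_2}}2\Big)\quad(n=2); \tag{9}$$

see [3], [8], [17]. Also $\int_Ex_i^2=|E|\alpha_i/(n+2)$. By the Riesz inequality and the bathtub principle [12], balls maximize $D$ among the elements of $\mathcal M$ with given integral.

The next lemma describes partial balayage, that is, the solution of a classical obstacle problem; see [11].

**Lemma 3.1.** *Let $\mu\in\mathcal M$ and $0<\lambda\le1$. There is a unique compactly supported function $z\ge0$, belonging to $W^{2,p}(\mathbb R^n)$ for all $p<\infty$, such that*
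$$0\le\mu+\Delta z\le\lambda\ \text{ a.e.},\qquad\mu+\Delta z=\lambda\ \text{ a.e. on }\{z>0\}.$$
*It vanishes for $\lambda=1$ and increases as $\lambda$ decreases.*

We also need the theorems of Brenier and McCann [19, Theorems 2.12 and 4.8].

**Lemma 3.2.** *Let $\mu\in\mathcal M$, $\lambda>0$, and let $E$ be an ellipsoid with $\lambda|E|=\int\mu$. There is a convex Lipschitz function $\chi$ on $\mathbb R^n$ whose gradient pushes $\mu\,dx$ forward to $\lambda1_E\,dx$. Its Alexandrov Hessian satisfies $\lambda\det\nabla^2\chi=\mu$ a.e. on $\{\mu>0\}$.*

By the arithmetic-geometric mean inequality, it follows that $\Delta\chi\ge n$, as a measure, on every open set where $\mu=\lambda$ a.e.

*Proof of Theorem 2.4.* **Step 1. Notation.** Put $m=|E|$, $\rho=\rho_\alpha$ and $\delta_i=\int x_i^2(\mu-1_E)$. For $s\ge0$ let $E^s$ be the confocal ellipsoid with squared semiaxes $\alpha_i+s$, so that $\rho(s)|E^s|=m$. Define

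$$\gamma(s)=\Big(\sum_i\frac1{\alpha_i+s}\Big)^{-1},\qquad k_i(s)=\frac{\gamma(s)}{\alpha_i+s},\qquad S=\sum_ik_i^2 .$$

Then $\sum_ik_i=1$ and $k_i\ge k_1>0$. Direct computation gives

$$-\frac{\rho'}\rho=\frac1{2\gamma},\qquad\gamma k_i'=k_i(S-k_i),\qquad\int_0^\infty(-\rho')k_i\,ds=N_i. \tag{10}$$

Let $z_s$ be given by Lemma 3.1 with $\lambda=\rho(s)$, and set

$$\mu_s=\mu+\Delta z_s,\qquad Z(s)=2\int z_s\,dx-\frac{ms}{n+2}.$$

Then $\mu_0=\mu$, $Z(0)=0$ and $\int\mu_s=m$. Integration by parts gives

$$\int x_i^2\mu_s\,dx=\frac{m(\alpha_i+s)}{n+2}+\delta_i+Z(s). \tag{11}$$

**Step 2. A differential inequality.** Fix $0\le s<t$ and let $z=z_t-z_s\ge0$. On the open set $O=\{z>0\}$ we have $z_t>0$, and hence $\mu_t=\rho(t)$. Since $-\Delta z=\mu_s-\mu_t$,

$$\int|\nabla z|^2=\int z(\mu_s-\mu_t)\le\big(\rho(s)-\rho(t)\big)\int z. \tag{12}$$

Let $\nabla\chi$ transport $\mu_t$ to $\rho(t)1_{E^t}$ as in Lemma 3.2. With $k_i=k_i(t)$, consider the vector field

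$$\sigma_i=(k_i-k_1)x_i+k_1\partial_i\chi .$$

In $O$ we have $\operatorname{div}\sigma\ge(1-nk_1)+nk_1=1$ as measures. Since $z\in C^1_c$ and $\nabla z=0$ outside $O$,

$$\int z\le-\int_O\nabla z\cdot\sigma\le\|\nabla z\|_{L^2}\|\sigma\|_{L^2(O)} .$$

Together with (12), this yields

$$\int z\le\frac{\rho(s)-\rho(t)}{\rho(t)}\int|\sigma|^2\mu_t\,dx. \tag{13}$$

The Cauchy–Schwarz inequality gives $\sigma_i^2\le k_i\big[(k_i-k_1)x_i^2+k_1(\partial_i\chi)^2\big]$. The transport property gives $\int(\partial_i\chi)^2\mu_t=m(\alpha_i+t)/(n+2)$. Using (11) and $\sum_ik_i^2(\alpha_i+t)=\gamma(t)$, we obtain

$$\int|\sigma|^2\mu_t\,dx\le\frac{m\gamma(t)}{n+2}+\sum_ik_i(k_i-k_1)\big(\delta_i+Z(t)\big). \tag{14}$$

The function $s\mapsto\int z_s$ is finite and nondecreasing. By (13) and (14) it is therefore locally Lipschitz on $[0,\infty)$. Letting $t\downarrow s$ and using (10), we find

$$\gamma Z'\le(S-k_1)Z+\sum_ik_i(k_i-k_1)\delta_i\quad\text{for a.e. }s. \tag{15}$$

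Now put $Y_i=\alpha_1k_1/\alpha_i-k_i$. These functions are bounded, $Y_i(0)=0$, and by (10),

$$\gamma Y_i'=(S-k_1)Y_i+k_i(k_i-k_1).$$

Hence $Y=\sum_i\delta_iY_i$ satisfies (15) with equality. Gronwall's lemma gives

$$Z\le Y\quad\text{on }[0,\infty). \tag{16}$$

**Step 3. The energy.** With $z$ as in Step 2, we have $\Phi*(\mu_s-\mu_t)=z$. Thus

$$0\le D(\mu_s)-D(\mu_t)=\int z(\mu_s+\mu_t)\le2\rho(s)\int z .$$

It follows that $s\mapsto D(\mu_s)$ is locally Lipschitz and that $-\frac d{ds}D(\mu_s)\le\rho\,\big(Z'+\frac m{n+2}\big)$ a.e. In both cases of (9) one computes

$$-\frac d{ds}D\big(\rho(s)1_{E^s}\big)=\frac{m\rho(s)}{n+2}.$$

So $X(s)=D(\mu_s)-D(\rho(s)1_{E^s})$ satisfies $-X'\le\rho Z'$. Integrating by parts and using (16), we get

$$D(\mu)-D(E)=X(0)\le X(t)+\rho(t)Y(t)+\int_0^t(-\rho')Y\,ds. \tag{17}$$

By the Riesz inequality, $D(\mu_t)$ is at most the energy of a ball of density $\rho(t)$ and mass $m$. For $n\ge3$ this energy tends to zero as $t\to\infty$. For $n=2$, (9) shows that it exceeds $D(\rho(t)1_{E^t})$ by

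$$\frac{m^2}{2\pi}\log\frac{\sqrt{\alpha_1+t}+\sqrt{\alpha_2+t}}{2\,(\alpha_1+t)^{1/4}(\alpha_2+t)^{1/4}},$$

which also tends to zero. In both cases $\limsup_{t\to\infty}X(t)\le0$. Moreover $\rho(t)Y(t)\to0$, and by (10) the integral in (17) tends to $\sum_i(\alpha_1N_1/\alpha_i-N_i)\delta_i$. This is (7). $\square$

**Lemma 3.3.** *Let $n\ge2$, $\beta>0$ and $h_1,\dots,h_n>0$. Exactly one ellipsoid $E=E_\alpha$ of volume one satisfies (5). If the axes are numbered so that $\alpha_1=\max_i\alpha_i$, then every $\mu\in\mathcal M$ with $\int\mu=1$ satisfies*

$$\mathcal F(\mu)-\mathcal F(E)\ge\frac{h_1\alpha_1}2\int\Big|\sum_i\frac{x_i^2}{\alpha_i}-1\Big|\,|\mu-1_E|\,dx. \tag{18}$$

*If $n\ge3$, then*

$$\mathcal F(E)=\frac n{2(n+2)}(\kappa-4\beta v_0), \tag{19}$$

*and this number is positive when $\beta<\Lambda(H)$.*

*Proof.* On the set $\{\alpha:|E_\alpha|=1\}$, the function $\sum h_i\alpha_i$ is coercive and $D(E_\alpha)$ is bounded above. So $\mathcal F(E_\alpha)$ attains its minimum there. Along a curve in this set we have $\sum\dot\alpha_i/\alpha_i=0$, and (9) gives

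$$\dot D=-\frac1{n+2}\sum_iN_i\dot\alpha_i,\qquad\dot{\mathcal F}=\frac1{2(n+2)}\sum_i(h_i+2\beta N_i)\dot\alpha_i .$$

Hence a minimum point satisfies (5).

Now let $E$ be any solution of (5) of volume one. With $\delta_i$ as above, (7) and (5) give

$$\mathcal F(\mu)-\mathcal F(E)\ge\sum_i\Big(\frac{h_i}2+\beta N_i-\frac{\beta\alpha_1N_1}{\alpha_i}\Big)\delta_i=\frac{h_1\alpha_1}2\sum_i\frac{\delta_i}{\alpha_i}.$$

This is (18), because $\mu-1_E$ has integral zero and has the sign of $\sum x_i^2/\alpha_i-1$ wherever it is nonzero. In particular, $E$ is unique.

For $n\ge3$ we have $\sum\alpha_iN_i=\int_0^\infty(\frac n2\rho_\alpha+s\rho_\alpha')\,ds=2(n-2)v_0$. Also

$$(n+2)\mathcal F(E)=\tfrac12\sum_ih_i\alpha_i-4\beta v_0 .$$

By (4) the right side is positive when $\beta<\Lambda(H)$. Summing (5) over $i$ gives (19). $\square$

## 4. The proofs of the results on the control problem

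Write $u=b-(b-a)\mu$, where $\mu:\Omega\to[0,1]$ is extended by zero, and write $\varphi[\mu]$ for $\varphi_u$. Put

$$\Theta=\varphi_b-\min\varphi_b,\qquad\delta=(a+b)(C-C_0),\qquad F(\mu)=\frac{\tilde J_{C_0}(u)-\tilde J_{C_0}(b)}{b-a}.$$

Then $\tilde J_C(u)-\tilde J_C(b)=(b-a)\big(F(\mu)-\delta\int\mu\big)$. By (3),

$$F(\mu_1)-F(\mu_2)=\int_0^1\!\!\int_\Omega\big(\varphi[t\mu_1+(1-t)\mu_2]-\min\varphi_b\big)(\mu_1-\mu_2)\,dx\,dt. \tag{20}$$

Below, $K$ and $c$ denote positive constants independent of the controls. The following estimate is proved in the Appendix.

**Proposition 1.** *Assume (S) and let $\Omega'\Subset\Omega$. For $\mu_1,\mu_2:\Omega\to[0,1]$ put $\mu=\mu_1-\mu_2$ and $P=\sup_\Omega\,(1+|\Phi|)*|\mu|$. Then*

$$\|\varphi[\mu_1]-\varphi[\mu_2]\|_{C(\bar\Omega)}\le KP,\qquad\|\varphi[\mu_1]-\varphi[\mu_2]+2\beta\,\Phi*\mu\|_{C^1(\bar\Omega')}\le KP^{\frac n{n+1}}\|\mu\|_{L^1}^{\frac1{n+1}}.$$

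Suppose that $0\le\mu\le1$ and $\int\mu\le\varepsilon^n$, with $\varepsilon$ small. The bathtub principle gives $|\nabla\Phi*\mu|\le K\varepsilon$. It also gives $P\le K\varepsilon^2$ if $n\ge3$, and $P\le K\varepsilon^2|\log\varepsilon|$ if $n=2$. Therefore

$$\varphi[\mu]=\varphi_b-2\beta\,\Phi*\mu+\mathcal R,\qquad\|\mathcal R\|_{C^1(\bar\Omega')}=\begin{cases}o(\varepsilon^2),&n\ge3,\\O(\varepsilon^2|\log\varepsilon|^{2/3}),&n=2.\end{cases} \tag{21}$$

By (20) we also have, for small $m=\int\mu$,

$$F(\mu)\ge\int\Theta\mu\,dx-Km^{1+2/n}|\log m|. \tag{22}$$

**Lemma 4.1.** *Assume (S) and $C_0<0$. There is $C_*\in(-\infty,C_0]$ such that $b$ is optimal exactly for $C\le C_*$. For any choice of optimal relaxed controls, their $L^1$ distance from $b$ is nondecreasing in $C$. If $C_*<C_0$, the onset is abrupt.*

*Proof.* The control $b$ is optimal if and only if $\delta\le\inf_{\mu\ne0}F(\mu)/\int\mu$. This infimum is finite by (20), and nonpositive by the maximum principle. If $\mu,\mu'$ are optimal for $\delta<\delta'$, adding the two optimality inequalities gives $\int\mu\le\int\mu'$.

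Suppose that $C_*<C_0$. By (22) there is $m_1>0$ such that $F(\mu)-\delta\int\mu>0$ whenever $0<\int\mu\le m_1$ and $C$ is near $C_*$. For $C>C_*$ the minimum is negative, so every minimizer has $\int\mu>m_1$. $\square$

Given a minimum point $x_0\in\Omega$ of $\varphi_b$ and $\varepsilon>0$, we write $\hat\mu(x)=\mu(x_0+\varepsilon x)$. We denote the ball $\{|x|<L\}$ by $\mathbb B_L$.

**Lemma 4.2.** *Fix $L>0$. As $\varepsilon\to0$, uniformly over $\hat\mu,\hat\mu_1,\hat\mu_2\in\mathcal M$ that have integral one and vanish outside $\mathbb B_L$,*

$$F(\mu_1)-F(\mu_2)=\varepsilon^{n+2}\big(\mathcal F(\hat\mu_1)-\mathcal F(\hat\mu_2)+o(1)\big), \tag{23}$$

$$F(\mu)=\begin{cases}\varepsilon^{n+2}\big(\mathcal F(\hat\mu)+o(1)\big),&n\ge3,\\-\big(\frac\beta{2\pi}+o(1)\big)\varepsilon^4|\log\varepsilon|,&n=2.\end{cases} \tag{24}$$

*Proof.* Insert (21) into (20). The first two terms contribute
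$$\int\Theta(\mu_1-\mu_2)-\beta\big(D(\mu_1)-D(\mu_2)\big).$$
On $\mathbb B_L$ we have $\Theta(x_0+\varepsilon x)=\frac{\varepsilon^2}2x\cdot Hx+o(\varepsilon^2)$. Also $D(\mu)=\varepsilon^{n+2}D(\hat\mu)$, with the additional term $\frac1{2\pi}\varepsilon^4|\log\varepsilon|$ if $n=2$. Taking $\mu_2=0$ gives (24).

In (23), $\int(\mu_1-\mu_2)=0$, so only the oscillation of $\mathcal R$ on $x_0+\varepsilon\mathbb B_L$ matters. By (21) it is $o(\varepsilon^2)$ in every dimension. $\square$

*Proof of Theorem 2.1.* The ellipsoid is given by Lemma 3.3. Let $\mu$ minimize $F$ subject to $\int\mu=m=\varepsilon^n$; it exists by weak* compactness. Put $\varphi=\varphi[\mu]$. By (3), $\mu$ minimizes $\mu'\mapsto\int\varphi\mu'$ under the same constraint. Hence there is $\tau\in\mathbb R$ with

$$1_{\{\varphi<\tau\}}\le\mu\le1_{\{\varphi\le\tau\}}\quad\text{a.e.} \tag{25}$$

We first localize $\mu$. Let $\Omega'\Subset\Omega$ be a fixed ball centered at $x_0$. By (21), $|\nabla(\varphi-\varphi_b)|\le K\varepsilon$ in $\Omega'$. The ball of volume $2m$ centered at $x_0$ contains a point where $\varphi\ge\tau$, so $\tau\le\varphi(x_0)+K\varepsilon^2$. Since $\varphi\to\varphi_b$ uniformly, (N) implies that $\{\varphi\le\tau\}\subset\Omega'$ for small $m$. In $\Omega'$,

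$$\varphi(x)-\varphi(x_0)\ge c|x-x_0|^2-K\varepsilon|x-x_0| .$$

Thus $\{\varphi\le\tau\}\subset x_0+\varepsilon\mathbb B_L$ for every sufficiently large fixed $L$. We take $L$ so large that $\bar E\subset\mathbb B_L$.

By minimality and (23), $\mathcal F(\hat\mu)\le\mathcal F(E)+o(1)$. Then (18) gives $\hat\mu\to1_E$ in $L^1$. Define

$$w(x)=\varepsilon^{-2}\big(\varphi(x_0+\varepsilon x)-\tau\big),\qquad W(x)=\tfrac12x\cdot Hx-2\beta\big(v_E(x)-v_0\big)-\tfrac\kappa2 .$$

By (5) and (8), $W=\frac\kappa2\big(\sum x_i^2/\alpha_i-1\big)$ on $\bar E$. By (21), $\nabla w\to\nabla W$ uniformly on $\bar{\mathbb B}_L$. Since $w$ vanishes somewhere in $\mathbb B_L$, the functions $w$ are bounded, and each limit has the form $W+\text{const}$. By (25) such a limit is nonpositive in $E$ and nonnegative outside $E$, so the constant is zero. Therefore

$$w\to W\quad\text{in }C^1(\bar{\mathbb B}_L). \tag{26}$$

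Both $\Phi$ and $1_E$ are symmetric and nonincreasing in each $|x_i|$, so the same holds for $v_E$. Hence $x\cdot\nabla W\ge x\cdot Hx>0$ for $x\ne0$. By (26) and the implicit function theorem, $\{w=0\}$ is a radial graph that converges to $\partial E$ in $C^1$, and $\{w<0\}$ is the region it encloses. By (25), $\mu$ is an indicator function.

Finally, $J_C\ge\tilde J_C$, with equality for bang-bang controls. So $J_C$ and $\tilde J_C$ have the same minimizers under the constraint, namely those of $F$. $\square$

For $n\ge3$, this proof and (24) also show that, under (N),

$$V(m):=\min\Big\{F(\mu):\int\mu=m\Big\}=\big(\mathcal F(E)+o(1)\big)m^{1+2/n}\quad\text{as }m\to0. \tag{27}$$

*Proof of Theorem 2.2.* (i) Let $n\ge3$. The quotient in (4) is invariant under dilations, so by (9) there is an ellipsoid $E'$ of volume one with $\mathcal F(E')<0$. If $n=2$, let $E'$ be a disc of area one. By (24), $F(x_0+\varepsilon E')<0$ for small $\varepsilon$. The corresponding controls are bang-bang, so $b$ is not a local minimizer of $J_{C_0}$. The rest follows from Lemma 4.1.

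(ii) This follows from (27), Lemma 3.3 and $J_{C_0}\ge\tilde J_{C_0}$.

(iii) The hypothesis gives $|\{\Theta<t\}|\le Kt^{(n+1)/2}$. Choosing $t$ so that the right side equals $m/2$, we get $\int\Theta\mu\ge cm^{1+2/(n+1)}$ whenever $\int\mu=m$. By (22), $F(\mu)>0$ for small $m>0$. $\square$

*Proof of Theorem 2.3.* **Step 1. Existence and asymptotics.** Lemma 3.3 gives $e>0$. Choose $m_0$ so that $V(m)\ge\frac e2m^{1+2/n}$ for $m\le m_0$. Let $\mu$ minimize $F(\mu)-\delta\int\mu$ subject to $\int\mu\le m_0$, and put $m=\int\mu$. The minimum is nonpositive, so $m\le(2\delta/e)^{n/2}$. By (27),

$$\delta^{-1-n/2}\big(V(\delta^{n/2}\ell)-\delta^{1+n/2}\ell\big)\to e\,\ell^{1+2/n}-\ell\quad\text{as }\delta\downarrow0,$$

locally uniformly in $\ell\ge0$. The limit has the unique minimum point $\ell=\big(n/((n+2)e)\big)^{n/2}$, with value $-2\ell/(n+2)$. Since $\mu$ attains $V(m)$, the proof of Theorem 2.1 applies to it. This gives (6), and shows that $J_C$ and $\tilde J_C$ have the same minimizers in the given neighborhood. The constraint $m\le m_0$ is inactive for small $\delta$, so (25) holds with $\tau=C(a+b)$.

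**Step 2. Uniqueness.** Let $\mu_1,\mu_2$ be two minimizers for the same small $\delta$. Their masses have ratio $1+o(1)$. We rescale both with $\varepsilon=(\int\mu_1)^{1/n}$ and $\tau=C(a+b)$. The resulting functions $w_1,w_2$ satisfy (26). Let $\varrho_1,\varrho_2,\varrho_E$ be the radial functions of $\{w_1<0\}$, $\{w_2<0\}$ and $E$, and put $s=\max_{\bar{\mathbb B}_L}|w_1-w_2|$. Since $x\cdot\nabla W=\kappa$ on $\partial E$, the mean value theorem gives

$$|\varrho_1-\varrho_2|\le(1+o(1))\,\frac{s\,\varrho_E}\kappa .$$

Integrating in polar coordinates, we obtain, uniformly in $x\in\mathbb R^n$,

$$\Phi*|\hat\mu_1-\hat\mu_2|(x)\le\frac s\kappa\Big(\int_{S^{n-1}}\Phi\big(x-\varrho_E(\theta)\theta\big)\varrho_E(\theta)^n\,d\theta+o(1)\Big). \tag{28}$$

To justify the uniformity, note that $|x-r\theta|\ge\frac r2\big|\theta-x/|x|\big|$ for $x\neq0$. So the points within a small distance $\iota$ of $x$ contribute at most $Ks\iota$. Away from the origin, $\Phi$ is uniformly continuous.

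The integral in (28) is a single layer potential on $\partial E$. In $E$ it equals $\frac d{d\lambda}v_{\lambda E}\big|_{\lambda=1}$, which is $2v_0$ by (8). By the maximum principle it is at most $2v_0$ everywhere.

We now apply Proposition 1, with $P\le K\varepsilon^2s$ and $\|\mu_1-\mu_2\|_{L^1}\le K\varepsilon^ns$. Since $n\ge3$, it gives $w_1-w_2=-2\beta\,\Phi*(\hat\mu_1-\hat\mu_2)+o(1)s$ on $\bar{\mathbb B}_L$. Therefore

$$s\le\Big(\frac{4\beta v_0}\kappa+o(1)\Big)s .$$

By (19), $e>0$ means $4\beta v_0<\kappa$. Hence $s=0$ and $\mu_1=\mu_2$ for small $\delta$.

If the onset is continuous, then $C_*=C_0$ by Lemma 4.1. For $C>C_0$ close to $C_0$, every optimal relaxed control then has $\int\mu\le m_0$, and so equals the bang-bang control $u_C$. $\square$

*Proof of Corollary 1.* Let $G$ be the inverse of $-\Delta+1$ with the boundary condition $\partial_\nu v+v=0$. Its kernel is symmetric and nonnegative. We have $y_u=2-G\mu$, $\varphi_b=-(4A+B)q+2|B|$, $A>0$, and

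$$F(\mu)=\int\Theta\mu+A\int(G\mu)^2-|B|\int\mu\,G\mu .$$

Let $j$ be the radial solution of $\Delta j=j$ with $j(0)=1$. Its power series gives $j\ge1+|x|^2/(2n)$. Then $q=1-(1-q_0)j$, where $1-q_0=1/(j(R)+j'(R))\in(0,1)$. Thus $C_0=2|B|-(4A+B)q_0<0$, and (N) holds with $x_0=0$ and

$$H=hI,\qquad h=\frac{(4A+B)(1-q_0)}n,\qquad\Theta\ge\frac h2|x|^2 .$$

At fixed volume, the ball minimizes the numerator in (4) and maximizes the denominator. Hence $\Lambda(H)=n(n-2)h/4$, and the stated condition is $|B|\le\Lambda(H)$. If it fails, the onset is abrupt by Theorem 2.2 (i).

Suppose that it holds. For $r\le R$, the potential $v=\Phi*1_{\mathbb B_r}$ satisfies $-\Delta v+v\ge1_{\mathbb B_r}$ in $\Omega$ and $\partial_\nu v+v=(1-\frac{n-2}R)v\ge0$ on $\Gamma$. So $G1_{\mathbb B_r}\le v$. Moreover $v=r^2/(n(n-2))$ on $\partial\mathbb B_r$. By the symmetry of the kernel,

$$\int\mu\,G\mu\le2\int\mu(x)\,\big(G1_{\mathbb B_{|x|}}\big)(x)\,dx\le\frac2{n(n-2)}\int|x|^2\mu\,dx .$$

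Therefore $F(\mu)\ge A\int(G\mu)^2>0$ for $\mu\ne0$. So $b$ is the only optimal relaxed control at $C_0$, and the onset is continuous by weak* compactness. Both alternatives occur for large $R$ because $q_0\to1$ as $R\to\infty$. $\square$

## Appendix

*Proof of Proposition 1.* Let $\zeta$ and $\pi$ be the differences of the two states and of the two adjoint states. By (1) and (2),

$$\begin{aligned}-\Delta\zeta+c_1\zeta&=-(b-a)\mu,&\partial_\nu\zeta+e_1\zeta&=0,\\-\Delta\pi+c_2\pi&=-\beta\mu+c_3\zeta,&\partial_\nu\pi+e_2\pi&=e_3\zeta.\end{aligned}$$

All coefficients are uniformly bounded, $c_1,c_2\ge r_1$ and $e_1,e_2\ge0$.

Let $T(v,v_\Gamma)$ be the solution of $-\Delta T+r_1T=v$ with $\partial_\nu T=v_\Gamma$. The weak maximum principle gives

$$|\zeta|\le K\,T(|\mu|,0),\qquad|\pi|\le K\,T(|\mu|+|\zeta|,|\zeta|).$$

The Green function of this Neumann problem is bounded by $K(1+|\Phi(x-x')|)$; this follows from the Gaussian bound for the Neumann heat kernel [7, Section 3.2]. Also $T(1,1)$ is bounded. Hence $\|\zeta\|_\infty+\|\pi\|_\infty\le KP$.

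Green's formula gives

$$\int_\Omega T(v,v_\Gamma)+\int_\Gamma T(v,v_\Gamma)=\int_\Omega T(1,1)\,v+\int_\Gamma T(1,1)\,v_\Gamma .$$

Applying this twice, we get $\|\zeta\|_{L^1(\Omega)}+\|\zeta\|_{L^1(\Gamma)}+\|\pi\|_{L^1(\Omega)}\le K\|\mu\|_{L^1}$.

Since $\varphi[\mu_1]-\varphi[\mu_2]=\pi-B\zeta$, the first estimate follows. The function $\mathcal R=\pi-B\zeta+2\beta\,\Phi*\mu$ satisfies $|\Delta\mathcal R|\le K(|\zeta|+|\pi|)$ in $\Omega$. Thus $\mathcal R$ and $\Delta\mathcal R$ are bounded by $KP$ in $L^\infty(\Omega)$ and by $K\|\mu\|_{L^1}$ in $L^1(\Omega)$. Interpolation bounds both by $KP^{n/(n+1)}\|\mu\|_{L^1}^{1/(n+1)}$ in $L^{n+1}(\Omega)$. The interior $W^{2,n+1}$ estimate and the Sobolev embedding into $C^1$ give the second estimate. $\square$
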